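# On Odd Cycles and Infinite Grids in Normal Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trinh, Benhamou, Soliman and Fages proved that the regular models of a Datalog$^\neg$ program are stable when its atom dependency graph has no odd cycle. This fails in the presence of function symbols. We find the exact replacement for *thin* programs, the countable ground programs whose incidence graph has no infinite grid minor. Call a program weakly order-consistent if it has no infinite sequence of atoms in which each depends on the next both without negation and through an odd number of negations. We prove that a thin, weakly order-consistent program has a stable model, and that its regular and stable models coincide. No weaker condition on the dependency graph that is inherited by subgraphs suffices for thin programs, and no larger minor-closed class of incidence graphs can be allowed. We also prove the feedback vertex set bound conjectured by Trinh et al. for the regular models of Datalog$^\neg$ programs.

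**Keywords:** normal logic program, Datalog, stable model, regular model, odd cycle, order-consistency, grid minor

## 1 Introduction

Every normal logic program has regular models, but these may leave atoms undefined. Stable models are two-valued, but may not exist. It is therefore useful to know which dependency structures force the two semantics to agree.

For Datalog$^\neg$ programs, Trinh et al. (2025, Theorem 4.7) showed that it suffices to exclude odd cycles from the atom dependency graph. Their proof uses finite Boolean networks. They left open a claim of You and Yuan (1994) that extends the statement to programs with a well-founded stratification. Trap spaces have since been generalized to programs with function symbols (Trinh et al. 2026). The odd cycle theorem, however, cannot be carried over unchanged, because the program
$$p(X)\leftarrow p(s(X));\qquad p(X)\leftarrow{\sim}p(s(X))$$
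of Fages (1994) has no cycle and no stable model.

The classical remedy is *order-consistency* (Sato 1990), which guarantees a stable model (Fages 1994). It forbids infinite sequences of atoms in which each depends on the next through both an even and an odd number of negations.

Another line of work extends the kernel theorem of Richardson (1953) to infinite digraphs that avoid the pattern of Yablo's paradox. Walicki (2019) treated digraphs with finitely many ends, and Dyrkolbotn and Walicki (2026) treated parity-safe digraphs with countably many ends. In general, excluding cycles and finitary Yablo minors does not exclude paradoxes (arXiv:2612.14981). These works concern Boolean equations, and so do not address the minimality that stable models impose on positive recursion.

We show that "an even number of negations" in the definition of order-consistency can be replaced by "no negation", provided that the incidence graph has no infinite grid minor. We call the new condition *weak order-consistency*, and we call such programs *thin*. All programs below are countable, with finite rule bodies.

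1. **Coincidence of Semantics.** A thin, weakly order-consistent program has a stable model, and its regular models are its stable models. Thin programs include all Datalog$^\neg$ programs and all programs of finite incidence tree-width. They may have infinite positive recursion and uncountably many ends. The main theorem needs less than thinness, and also covers all order-consistent programs and the odd cycle claim of You and Yuan.
2. **Exactness of the Condition.** A signed graph is weakly order-consistent if and only if every thin program whose dependencies lie in it has a stable model. Odd cycles and subdivisions of Fages's program are the only obstructions.
3. **Exactness of the Class.** A minor-closed class of incidence graphs can replace the thin graphs in (1) if and only if it omits the infinite grid.
4. **Even Cycles.** The uniqueness claim of You and Yuan is false. For Datalog$^\neg$ programs, Conjecture 4.3 of Trinh et al. (2025) on the number of regular models is true.

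The main theorem is incomparable with that of Dyrkolbotn and Walicki, which allows grids but restricts the number of ends.

**Paper Structure.** Section 2 fixes the terminology. Section 3 encodes a program as an acyclic program arranged along a forest. Section 4 proves the results above, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Normal Logic Programs

A *program* is a countable set of ground rules $r$. Each has a head $\mathsf h(r)$, a finite positive body $\mathsf b^+(r)$ and a finite negative body $\mathsf b^-(r)$. A first-order program is identified with its ground instantiation.

For a set $M$ of atoms, the *reduct* of $P$ by $M$ discards the rules with $\mathsf b^-(r)\cap M\ne\emptyset$ and deletes the remaining negative literals. Let $\Gamma(M)$ be its least model. The operator $\Gamma$ reverses inclusion, and its fixed points are the *stable models*.

We write a *stable partial model* (Przymusinski 1990) as a pair $I=(I_-,I_+)$ with
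$$I_-\subseteq I_+,\qquad I_-=\Gamma(I_+),\qquad I_+=\Gamma(I_-).$$
Atoms in $I_-$ are true, atoms outside $I_+$ are false, and the others are undefined. A pair $J$ *extends* $I$ if $I_-\subseteq J_-$ and $J_+\subseteq I_+$. A *regular model* is a stable partial model that no other one extends. A stable model $M$ is identified with the regular model $(M,M)$.

The *residual program* $P_I$ is obtained in two steps. First keep the rules $r$ with undefined head, $\mathsf b^+(r)\subseteq I_+$ and $\mathsf b^-(r)\cap I_-=\emptyset$. Then delete every literal whose atom is true or false in $I$. The following fact is standard.

**Lemma 2.1.** If $I$ is a stable partial model of $P$ and $M$ is a stable model of $P_I$, then $N=I_-\cup M$ is a stable model of $P$ extending $I$.

*Proof.* Since $N\subseteq I_+$, we have $I_-\subseteq\Gamma(N)$. The deleted literals are true in $I$, so derivations in the reduct of $P_I$ by $M$ give $M\subseteq\Gamma(N)$.

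Conversely, suppose that $\mathsf b^+(r)\subseteq N$ and $\mathsf b^-(r)\cap N=\emptyset$. Then $\mathsf h(r)\in\Gamma(I_-)=I_+$. If $\mathsf h(r)\notin I_-$, then $r$ is kept in $P_I$ and its remaining body is true in $M$, so $\mathsf h(r)\in M$. Hence $\Gamma(N)\subseteq N$. ∎

### 2.2 Dependency and Incidence Graphs

We draw arcs from heads to bodies, which reverses the convention of Trinh et al. (2025).

**Definition 2.1.** The *atom dependency graph* $\mathsf{adg}(P)$ has, for each rule $r$, a positive arc from $\mathsf h(r)$ to each atom of $\mathsf b^+(r)$ and a negative arc to each atom of $\mathsf b^-(r)$.

The *incidence graph* $\mathsf G(P)$ has the atoms and the rules as vertices. It has a positive arc from $\mathsf h(r)$ to $r$, positive arcs from $r$ to the atoms of $\mathsf b^+(r)$, and negative arcs from $r$ to those of $\mathsf b^-(r)$.

Walks are directed and may have length zero. A walk is *even* or *odd* according to its number of negative arcs, and *positive* if it has none. Walks between atoms in the two graphs correspond, with the same number of negative arcs. Every odd closed walk contains an odd cycle.

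A *ray* is an infinite walk with distinct vertices. An infinite walk that visits each vertex finitely often becomes a ray when its loops are erased.

Let $R(u)$ be the set of vertices reachable from $u$. Let $R^\pm(u)$ be the set of those reachable by walks of both parities. No arc leaves either set. A ray is *unbalanced* if it meets $R^\pm(u)$ for each of its vertices $u$. A program is *order-consistent* if it has no infinite sequence of atoms with $u_{i+1}\in R^\pm(u_i)$ for all $i$.

**Definition 2.2.** In a signed digraph, write $u\succ v$ if there are both a positive walk and an odd walk from $u$ to $v$. The graph is *weakly order-consistent* if there is no infinite sequence $u_0\succ u_1\succ\cdots$, repetitions allowed. A program is weakly order-consistent if its atom dependency graph is.

An odd cycle through $u$ gives $u\succ u$. For finite programs, weak order-consistency is equivalent to the absence of odd cycles. The same holds for *tight* programs, which are those with no infinite positive walk.

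### 2.3 Ends and Grids

Connectivity and minors refer to the underlying undirected graph. Two undirected rays are equivalent if, for every finite vertex set $F$, they have tails in the same component of the graph minus $F$. The equivalence classes are the *ends*.

We say that an atom $a$ *dominates* an end of $\mathsf G(P)$ if, for every finite $F$, the component of $\mathsf G(P)-F$ that contains tails of the rays of this end also contains a rule with head $a$.

**Definition 2.3.** A program $P$ is *thin* if the $\mathbb N\times\mathbb N$ grid is not a minor of $\mathsf G(P)$. An end of $\mathsf G(P)$ is *crowded* if it contains an unbalanced ray and, in addition,

- it contains infinitely many pairwise disjoint positive rays, or
- it is dominated by infinitely many atoms.

**Theorem 2.1** (Halin 1965; see Diestel 2017, Section 8.2). If an end of a graph contains infinitely many pairwise disjoint rays, then the $\mathbb N\times\mathbb N$ grid is a minor of the graph.

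**Lemma 2.2.** The incidence graph of a thin program has no crowded end.

*Proof.* By Theorem 2.1, it suffices to find infinitely many disjoint rays in an end dominated by infinitely many atoms. Any two of these atoms are joined by an undirected path whose interior avoids any prescribed finite set.

Build disjoint paths in rounds. In each round, start a new path at an unused dominating atom, and extend every existing path through unused vertices to another unused dominating atom. Each resulting ray contains infinitely many dominating atoms, so it belongs to the end. ∎

## 3 Normal Logic Programs and Programs on Forests

In this section, $P$ is a program with no odd cycle, and $V$ is the vertex set of $\mathsf G(P)$. We construct an acyclic program $P^*$ on a forest, in which each subtree passes only finitely many truth values to its parent. The construction adapts the elimination of variables of Bekić (1984) and dynamic programming on tree decompositions (Jakl et al. 2009). Our forest may have infinite branches, so its tables cannot be computed from the leaves. They will instead be unknowns of $P^*$.

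### 3.1 Definitions

**Evaluation.** Let $M,x\subseteq V$. An arc into $w$ *holds in* $(M,x)$ if it is positive and $w\in M$, or it is negative and $w\notin x$. Let $\odot_u$ denote disjunction when $u$ is an atom, and conjunction when $u$ is a rule. A vertex $u$ *fires* if $\odot_u$, applied to the truth values of its outgoing arcs, is true.

Let $\mathrm{Cl}(Z,Y,x)$ be the least set $M\supseteq Y$ that contains every vertex of $Z$ firing in $(M,x)$. Each of its members has a finite derivation. If $x=\mathrm{Cl}(V,\emptyset,x)$, then the atoms in $x$ form a stable model of $P$.

**The forest.** Enumerate $V$. Make the first vertex of each component a root, and delete it. Its children are the first vertices of the components that this creates, and so on. Every vertex is placed at a finite depth, since its ancestors precede it in the enumeration.

Let $A_c$ be the finite set of strict ancestors of $c$. Let $T_c$ consist of $c$ and its descendants. Then $T_c$ is connected in $\mathsf G(P)$, and all neighbors of its vertices lie in $T_c\cup A_c$.

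A walk from $u$ is *local* if all its vertices, except possibly the last, lie in $T_u$. For $x,y\subseteq V$, write $x\le_u y$ if

- $w\in x$ implies $w\in y$ whenever there is an even local walk from $u$ to $w$, and
- $w\in y$ implies $w\in x$ whenever there is an odd local walk from $u$ to $w$.

This relation is a preorder.

**Definition 3.1.** The program $P^*$ has the following atoms *at the node* $c$, for all $Y,\theta\subseteq A_c$ and $\eta\subseteq A_c\cup\{c\}$:
$$t(c,\theta),\qquad \bar t(c,\theta),\qquad d(c,Y,\eta),\qquad e(u,c,Y,\theta).$$
Here $u$ ranges over the vertices of $A_c$ that have an arc into $T_c$.

For $u\in A_c\cup\{c\}$ and $Y',\eta\subseteq A_c\cup\{c\}$, let $\Phi(u,c,Y',\eta)$ be $\odot_u$ applied to the following items:

- the truth values in $(Y',\eta)$ of the arcs from $u$ to $c$ if $u\ne c$, or of the arcs from $c$ to $A_c$ if $u=c$;
- the atoms $e(u,c',Y',\eta)$, for the children $c'$ of $c$ such that $u$ has an arc into $T_{c'}$.

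The rules of $P^*$ are
$$
\begin{aligned}
d(c,Y,\eta)&\leftarrow\Phi(c,c,Y,\eta), &&(1)\\
e(u,c,Y,\theta)&\leftarrow\gamma,\ \Phi(u,c,Y,\eta), &&(2)\\
e(u,c,Y,\theta)&\leftarrow\gamma,\ d(c,Y,\eta),\ \Phi(u,c,Y\cup\{c\},\eta), &&(3)\\
\bar t(c,\theta)&\leftarrow\bigwedge_{\theta'\subseteq A_c,\ \theta'\le_c\theta}{\sim}d(c,\theta',\theta'),\qquad t(c,\theta)\leftarrow{\sim}\bar t(c,\theta). &&(4)
\end{aligned}
$$
In (2) and (3), $\eta$ is either $\theta$ or $\theta\cup\{c\}$, and the guard $\gamma$ is

- $t(c,\theta)$, if $c\in\eta$ and there is an even local walk from $u$ to $c$;
- ${\sim}t(c,\theta)$, if $c\notin\eta$ and there is an odd local walk from $u$ to $c$;
- empty otherwise.

Rule (3) is included only if there is a positive local walk from $u$ to $c$. A disjunction in a body stands for one rule per disjunct, and truth constants are simplified away. All conjunctions are finite, because rules of $P$ have finite bodies.

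Informally, $\theta$ lists the true ancestors and $Y$ lists those already derived. The atom $t$ gives the value of $c$, the atom $d$ says that $c$ is derivable, and the atom $e$ gives the contribution of $T_c$ to $u$.

### 3.2 Properties

The *label* $\lambda(p)$ of an atom $p$ at $c$ is $u$ if $p=e(u,c,Y,\theta)$, and is $c$ otherwise. Put $\pi(p)=1$ for the atoms $\bar t$, and $\pi(p)=0$ for all others.

**Proposition 3.1.** The graph $\mathsf{adg}(P^*)$ has the following properties.

(a) Each node carries finitely many atoms. An arc from an atom at $c$ either ends at a child of $c$, or stays at $c$ and moves strictly forward in the list $e,t,\bar t,d$.

(b) For each arc $p\to q$, there is a walk from $\lambda(p)$ to $\lambda(q)$ inside $T_{\lambda(p)}$ whose parity is that of the arc plus $\pi(p)+\pi(q)$.

(c) An infinite positive walk uses only atoms $d$ and $e$. For its arcs, the walks in (b) can be chosen positive.

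*Proof.* Part (a) is read off the rules. The only arcs that change the label go to a guard, or to the atom $d$ in (3). For these, the required walk exists by definition. For all other arcs, take the walk of length zero. Finally, no positive arc leaves an atom $t$ or $\bar t$. ∎

**Theorem 3.1.** Let $P$ have no odd cycle. If $P^*$ has a stable model, then so does $P$.

*Proof.* Let $N$ be a stable model of $P^*$, and let $t_c(\theta)$ be the truth value of $t(c,\theta)$ in $N$.

*Step 1: extending assignments.* By (4), $t_c(\theta)=1$ if and only if $d(c,\theta',\theta')\in N$ for some $\theta'\le_c\theta$. Thus $t_c$ is monotone for $\le_c$.

Fix $c$. For $\theta\subseteq A_c$, let $\theta^+$ be $\theta\cup\{c\}$ if $t_c(\theta)=1$, and $\theta$ otherwise. Extend each $\eta\subseteq A_c\cup\{c\}$ to a set $\hat\eta\subseteq A_c\cup T_c$, by putting a strict descendant $w$ of $c$ in $\hat\eta$ exactly when $t_w(\hat\eta\cap A_w)=1$.

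For $u\in A_c\cup\{c\}$, we claim that $\eta\le_u\eta'$ implies $\hat\eta\le_u\hat\eta'$. We check the condition at each strict descendant $w$ by induction on depth. The restrictions of the two sets to $A_w$ are related by $\le_u$. If there is an even local walk from $u$ to $w$, they are also related by $\le_w$, since local walks concatenate. If there is an odd one, they are related by $\ge_w$. The monotonicity of $t_w$ gives the claim.

*Step 2: intended values.* Put $M=\mathrm{Cl}(T_c,Y,\hat\eta)$. Let $\delta(c,Y,\eta)$ be the truth value of $c\in M$. Let $\varepsilon(u,c,Y,\eta)$ be $\odot_u$ applied to the truth values in $(M,\hat\eta)$ of the arcs from $u$ into $T_c$. The *intended value* of $d(c,Y,\eta)$ is $\delta(c,Y,\eta)$, and that of $e(u,c,Y,\theta)$ is $\varepsilon(u,c,Y,\theta^+)$.

A derivation that makes $\varepsilon$ true has only two kinds of premises. Certain endpoints of positive local walks from $u$ must lie in $Y$, and certain endpoints of odd local walks from $u$ must lie outside $\hat\eta$. By Step 1, $\varepsilon$ is therefore monotone in both $Y$ and $\eta$ for $\le_u$. Likewise, $\delta$ is monotone in both for $\le_c$.

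Subtrees of distinct children of $c$ are not adjacent. So, under the intended values, $\Phi(u,c,Y',\eta)$ is $\odot_u$ of the arcs from $u$ into $T_c$ (of all arcs from $c$, if $u=c$), evaluated in
$$\big(\mathrm{Cl}(T_c\setminus\{c\},Y',\hat\eta),\ \hat\eta\big).$$
We can compute $M$ by first closing without $c$ and then, if $c$ fires, adding $c$ and closing again. Hence
$$
\begin{aligned}
\delta(c,Y,\eta)&=\Phi(c,c,Y,\eta),&&(5)\\
\varepsilon(u,c,Y,\eta)&=\Phi(u,c,Y,\eta)\vee\big(\delta(c,Y,\eta)\wedge\Phi(u,c,Y\cup\{c\},\eta)\big).&&(6)
\end{aligned}
$$
If there is no positive local walk from $u$ to $c$, the two values of $\Phi$ in (6) agree, and the second disjunct can be dropped.

*Step 3: $N$ has the intended values.* The guard in (2) and (3) is true in $N$ exactly when $\eta\le_u\theta^+$. Keep the values that $N$ gives to the atoms $t$ and $\bar t$, and give all other atoms their intended values. By (5), (6) and monotonicity, this is a model of the reduct of $P^*$ by $N$. Since $N$ is the least model, every atom $d$ or $e$ in $N$ has intended value true.

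For the converse, fix $k$. Recompute the intended values with the same sets $\hat\eta$, under the convention that no arc into a vertex of depth greater than $k$ holds. All atoms $e$ at depth $k+1$ now receive the value false, while (5) and (6) remain valid at depths at most $k$. Use rules (1)–(3), with $\eta=\theta^+$ in (2) and (3). Induction from depth $k$ to depth $0$ shows that every atom at these depths whose recomputed value is true lies in $N$. Derivations are finite, so a true intended value stays true for large $k$. This proves the converse.

By Step 1 and the monotonicity of $\delta$, it follows that $t_c(\theta)=\delta(c,\theta,\theta)$.

*Step 4: a stable model of $P$.* Define $x\subseteq V$ by induction on depth, putting $c\in x$ exactly when $t_c(x\cap A_c)=1$.

Fix $c$ and let $\theta=x\cap A_c$. The extension of $\theta^+$ is $x\cap(A_c\cup T_c)$. If $c\notin x$, then $\theta^+=\theta$ and $\delta(c,\theta,\theta^+)=0$. If $c\in x$, then $\theta\le_c\theta^+$, because there is no odd closed walk through $c$. In that case $\delta(c,\theta,\theta^+)\ge\delta(c,\theta,\theta)=1$. Thus
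$$c\in x\iff c\in\mathrm{Cl}(T_c,x\cap A_c,x).$$

Now let $M=\mathrm{Cl}(V,\emptyset,x)$. Cutting derivations where they leave $T_c$ shows that $c\in M$ if and only if $c\in\mathrm{Cl}(T_c,M\cap A_c,x)$. Induction on depth gives $x=M$. ∎

## 4 Graphical Analyses of Normal Logic Programs

### 4.1 Solvable Sets

Let $W$ be a set of atoms of $P^*$. An assignment to the atoms outside $W$ determines a program on $W$: keep the rules with head in $W$, and evaluate their literals outside $W$. We call $W$ *solvable* if this program has a stable model for every such assignment.

The first lemma collects two familiar tools, signings (Kunen 1989) and splitting (Lifschitz and Turner 1994).

**Lemma 4.1.** A set $W$ is solvable in each of the following cases.

(a) It has a two-coloring in which, among the arcs inside $W$, positive arcs preserve the color and negative arcs change it.

(b) It has a well-ordered partition into solvable pieces, with no arc from a piece to a later piece.

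*Proof.* For (a), an assignment to either color class determines a least model on the other, and both of these maps reverse inclusion. Their composition has a fixed point by the Knaster–Tarski theorem, and this gives a stable model.

For (b), solve the pieces in order. The union is a model of its reduct. By induction along the order, each of its atoms is derivable. ∎

The next lemma joins solutions along the forest, where there need not be a first piece to solve. Let $W_c$ be the set of atoms of $W$ at $c$. The *block* $B_W(c)$ consists of $c$ and all nodes that carry an atom reachable from $W_c$ by a positive walk inside $W$. By Proposition 3.1(a), it is a subtree with root $c$.

**Lemma 4.2.** If $W$ is unsolvable, then for some node $c$ the atoms of $W$ at the nodes of $B_W(c)$ form an unsolvable set.

*Proof.* Suppose that all these sets are solvable, and fix an assignment outside $W$. An *exit* of a block is a node outside it whose parent is inside it. The program on a block is determined by assignments to the finite sets $W_{c'}$ at its exits $c'$.

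Define sets $\Sigma_\alpha(c)$ of assignments to $W_c$ by transfinite recursion.

- $\Sigma_0(c)$ contains all assignments.
- $\Sigma_{\alpha+1}(c)$ contains the restrictions to $W_c$ of the stable models on $B_W(c)$, over all choices of one member of $\Sigma_\alpha(c')$ at each exit $c'$.
- At limit ordinals, take intersections.

The successor operation is monotone, so these sets decrease. They are non-empty at successors by solvability, and at limits because they are finite. They therefore stabilize simultaneously at non-empty sets $\Sigma(c)$.

Choose a member of $\Sigma(c)$ at each root $c$. Realize it by a stable model on $B_W(c)$ whose exit assignments lie in the sets $\Sigma(c')$, and repeat at the exits. The blocks used in this way partition the forest. We obtain a set $N\subseteq W$ that is a model of its reduct.

An atom of $N$ has a finite derivation inside its block from true atoms at exits $c'$. Each true atom of $W_{c'}$ in turn has a derivation inside $B_W(c')$. This second derivation uses no atom of $W$ at a further exit, because positive walks in $W$ from $W_{c'}$ stay in $B_W(c')$. Hence every atom of $N$ is derivable, and $N$ is stable. So $W$ is solvable, a contradiction. ∎

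### 4.2 Model Existence and Odd Cycles

**Theorem 4.1 (main result).** Let $P$ be a weakly order-consistent program whose incidence graph has no crowded end. Then $P$ has a stable model, and every stable partial model of $P$ extends to one. In particular, the regular and stable models of $P$ coincide.

*Proof.* Both hypotheses pass to residual programs, whose incidence graphs embed in $\mathsf G(P)$. By Lemma 2.1, it suffices to prove that a stable model exists. Suppose that none does. Since $P$ has no odd cycle, Theorem 3.1 shows that the set of all atoms of $P^*$ is unsolvable.

*Step 1: a decreasing sequence of unsolvable sets.* List $V$ as $u_0,u_1,\dots$, with repetitions if necessary. At stage $n$, we shrink the current unsolvable set $W$ four times, keeping it unsolvable.

(i) Split $W$ into three pieces, according to whether the label lies in $R^\pm(u_n)$, in $R(u_n)\setminus R^\pm(u_n)$, or outside $R(u_n)$. By Proposition 3.1(b), no arc goes to a later piece.

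Color an atom $p$ of the middle piece by $\pi(p)$ plus the parity of the walks from $u_n$ to $\lambda(p)$. By Proposition 3.1(b) and Lemma 4.1(a), this piece is solvable. So one of the other two is unsolvable, and we keep it. Its labels lie in a set $K_n$ that is either $R^\pm(u_n)$ or $V\setminus R(u_n)$.

(ii) Split $W$ into its parts in the subtrees $T_b$ with $b$ of depth $n$, followed by its parts at depths $n-1,\dots,0$. Subdivide each of the latter by type, in the order $d,\bar t,t,e$. These last pieces contain no arcs and are solvable. By Lemma 4.1(b), we can keep an unsolvable part lying in one subtree $T_{b_n}$, where $b_n$ has depth $n$.

(iii) Enumerate $W$, and group its atoms according to the first atom of $W$ from which they are reachable. No arc goes to a later group. Keep an unsolvable group, and let $p_n$ be the atom that defines it.

(iv) Apply Lemma 4.2, and keep the unsolvable part on a block $B_n$ with root $c_n$.

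The sets obtained are nested and non-empty. Hence $b_0,b_1,\dots$ is a branch $\beta$ of the forest. For $m>n$, the set kept at stage $m$ lies in $T_{b_m}$, in $B_n$, and in the subtree rooted at the node of $p_n$. It follows that $c_n$ and the node of $p_n$ lie on $\beta$, and that $B_n$ contains a tail of $\beta$.

*Step 2: three observations.* Put $L_n=K_0\cap\dots\cap K_n$.

(A) A walk between two vertices of $L_n$ stays in $L_n$. Every ray has either a tail inside $K_n$ or a tail disjoint from it. Both facts hold because no arc leaves $R(u_n)$ or $R^\pm(u_n)$. Moreover $\bigcap_nL_n=\emptyset$, since the absence of odd cycles gives $u_n\notin K_n$.

(B) A ray with a tail in every $K_m$ is unbalanced. Indeed, if $u_m$ is on the ray, then the ray has a tail in $R(u_m)$. This forces $K_m=R^\pm(u_m)$.

(C) Say that an infinite walk *follows* $\beta$ if it has a tail in every $T_{b_m}$. Any finite set misses $T_{b_m}$ for large $m$. So such a walk visits each vertex finitely often, and yields a ray that follows $\beta$. Since the sets $T_{b_m}$ are connected, all rays following $\beta$ belong to one end.

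*Step 3: an unbalanced ray.* The atom $p_n$ reaches $p_{n+1}$. Its label lies on $\beta$ and in $L_n$, so by (A) the depths of these labels tend to infinity. Proposition 3.1(b) gives a walk through them that follows $\beta$. By (A), this walk has a tail in every $L_n$. By (B) and (C), it yields an unbalanced ray. Let $\omega$ be the end of this ray.

*Step 4: positive rays and dominating atoms.* Fix $n$. Since $B_n$ contains a tail of $\beta$, there are positive walks in $\mathsf{adg}(P^*)$ from atoms at $c_n$ to atoms arbitrarily far down $\beta$. They use only atoms at nodes of $\beta$, with labels in $L_n$. By Proposition 3.1(a) and König's lemma, there is an infinite positive walk of this kind. There are two cases.

- Its label is eventually a constant $a_n\in L_n$. Then it contains atoms $e(a_n,b_m,\cdot,\cdot)$ for all large $m$, so $a_n$ has an arc into every $T_{b_m}$. A rule has only finitely many outgoing arcs. Hence $a_n$ is an atom of $P$, and it dominates $\omega$.
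- Its labels go arbitrarily far down $\beta$. Then Proposition 3.1(c), together with (A) and (C), gives a positive ray $S_n\subseteq L_n$ in $\omega$.

If the first case occurs for infinitely many $n$, then infinitely many distinct atoms dominate $\omega$, because $\bigcap_n L_n=\emptyset$. So $\omega$ is crowded.

Otherwise $S_n$ is defined for all large $n$. An unbalanced positive ray contains an infinite $\succ$-sequence of atoms, so no $S_n$ is unbalanced. By (A) and (B), each $S_n$ has a tail disjoint from some $L_m$. Choose $n_1<n_2<\cdots$ such that $S_{n_i}$ has a tail disjoint from $L_{n_{i+1}}$. These tails are pairwise disjoint, because $S_{n_j}\subseteq L_{n_{i+1}}$ for $j>i$. Again $\omega$ is crowded.

Both cases contradict the hypothesis. ∎

**Corollary 4.1.** A thin, weakly order-consistent program has a stable model, and its regular and stable models coincide. In particular, this holds for every thin, tight program with no odd cycle.

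*Proof.* Combine Theorem 4.1 with Lemma 2.2. ∎

For finite ground programs, this is Theorem 4.7 of Trinh et al. (2025). Following that paper, a program has a *well-founded stratification* if there is no infinite sequence of distinct strongly connected components of $\mathsf{adg}(P)$ in which each reaches the next.

**Corollary 4.2.** The conclusions of Theorem 4.1 hold for every order-consistent program. They therefore hold for every program with a well-founded stratification and no odd cycle.

*Proof.* An order-consistent program is weakly order-consistent and has no unbalanced ray. If there is no odd cycle and $v\in R^\pm(u)$, then $v$ does not reach $u$. A well-founded stratification then implies order-consistency. ∎

This confirms the odd cycle claim of You and Yuan. Corollary 4.2 can also be obtained from Fages's existence theorem and Lemma 2.1. The next example lies outside the scope of that theorem.

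**Example 4.1.** Consider a finite first-order program in which all symbols have arity at most one and each rule has at most one variable. Its Herbrand universe is a forest of terms.

For each term $\tau$, form a bag containing the rule instances at $\tau$, the atoms whose argument extends $\tau$ by at most the maximum term depth of the program, and the finitely many ground atoms and ground rules of the program. These bags give a tree decomposition of finite width. Finite grids have unbounded tree-width, so every such program is thin.

One instance, over a constant $0$, is
$$p(X)\leftarrow p(f(X));\qquad p(X)\leftarrow{\sim}q(X);\qquad q(X)\leftarrow{\sim}q(f(X)),\ {\sim}q(f(f(X))),\ {\sim}p(g(X)).$$
It is not tight, and it has uncountably many ends. It is not order-consistent, since $q(f(f(\tau)))\in R^\pm(q(\tau))$ for all $\tau$.

However, it has no cycle. A non-trivial positive walk joins two $p$-atoms and adds only symbols $f$, whereas an odd walk between $p$-atoms adds a symbol $g$. So $\succ$ is empty and Corollary 4.1 applies.

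### 4.3 Optimality of the Conditions

Papadimitriou and Yannakakis (1997) showed that odd cycles are the only structural obstruction to consistency in Datalog$^\neg$. For thin programs there is exactly one more.

**Theorem 4.2 (main result).** For a countable signed digraph $G$, the following are equivalent.

1. $G$ is weakly order-consistent.
2. Every thin program $P$ with $\mathsf{adg}(P)\subseteq G$ has a stable model, and all its regular models are stable.
3. Every thin program $P$ with $\mathsf{adg}(P)\subseteq G$ has a stable model.

*Proof.* Corollary 4.1 shows that 1 implies 2, and 2 clearly implies 3. Suppose that 1 fails. For a subgraph $H$ of $G$, let $P_H$ have one rule $u\leftarrow w$ or $u\leftarrow{\sim}w$ for each arc $u\to w$ of $H$, according to its sign. If $H$ is an odd cycle, then $P_H$ is finite and has no stable model. We may therefore assume that $G$ has no odd cycle.

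Let $u_0\succ u_1\succ\cdots$. No $u_j$ reaches $u_i$ for $j>i$, since this would give an odd closed walk. So a vertex that reaches some $u_i$ is reachable from only finitely many $u_j$. In particular, the positive walks between consecutive terms combine into a walk that visits each vertex finitely often. Let $S$ be the resulting positive ray.

Let $F$ be a finite set of vertices that reach $S$. A sufficiently late vertex $s$ of $S$ reaches no vertex of $F$. There is an odd walk from $s$ to $S$: go positively to some $u_k$, oddly to $u_{k+1}$, and positively back to $S$.

Cut this walk at its visits to $S$, choose an odd piece, and erase its closed subwalks, all of which are even. The result is an odd path that avoids $F$ and meets $S$ exactly in its endpoints. It goes forward along $S$, as there is no odd cycle. Call it a *detour*. By repeating the construction, we obtain infinitely many disjoint detours spanning disjoint intervals of $S$.

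Let $H$ be the union of $S$ and these detours. The incidence graph of $P_H$ has tree-width two, so $P_H$ is thin. Suppose that it has a stable model. The first vertex of a detour has value $z\vee\neg z$, where $z$ is the value of its last vertex. Hence all atoms of $S$ are true, and the first literal of each detour is false. An atom of $S$ can then be derived only from its successor on $S$. None has a finite derivation, a contradiction. ∎

**Theorem 4.3.** Let $\mathcal C$ be a minor-closed class of graphs. All weakly order-consistent programs with incidence graph in $\mathcal C$ have a stable model if and only if $\mathcal C$ does not contain the $\mathbb N\times\mathbb N$ grid.

*Proof.* If $\mathcal C$ omits the grid, then these programs are thin and Corollary 4.1 applies. For the converse, consider the program
$$
\begin{aligned}
p(X,0)&\leftarrow\ ; & p(X,s(Y))&\leftarrow{\sim}q(X,Y),\ {\sim}p(s(X),s(Y));\\
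p(X,Y)&\leftarrow p(X,s(Y)); & q(X,Y)&\leftarrow{\sim}p(s(X),Y).
\end{aligned}
$$
It has no cycle. Non-trivial positive walks join $p$-atoms with the same first argument, whereas odd walks between $p$-atoms increase that argument. So $\succ$ is empty.

Suppose that $M$ is a stable model, and put $Z_n=\{m:p(n,m)\in M\}$. Each $Z_n$ is a non-empty initial segment of $\mathbb N$. By minimality, it is the least one that contains $m+1$ whenever $m\in Z_{n+1}$ and $m+1\notin Z_{n+1}$. There is at most one such $m$, so every $Z_n$ is finite. But then $\max Z_n=\max Z_{n+1}+1$ for all $n$, which is impossible.

It remains to show that the incidence graph is a minor of the grid. Draw $p(n,m)$ at the point $(m,n)$. Draw the positive rules on the horizontal segments, and the facts as pendant vertices on the left. The atom $q(n,m)$ and the two rules with negation for $X=n$, $Y=m$ form a path. Draw it inside the unit square with lower left corner $(m,n)$, where it attaches to the other three corners without crossings. This plane drawing repeats the same finite pattern in every square of a quadrant, so it is a minor of a sufficiently fine grid. ∎

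### 4.4 Number of Models and Even Cycles

You and Yuan (1994) also claimed that a well-founded stratification and the absence of even cycles give a unique regular model. This fails even for negative programs, so Theorem 4.2 of Trinh et al. (2025) needs a further hypothesis.

**Counter-example 4.1.** Consider
$$p(X)\leftarrow{\sim}q(X);\qquad q(X)\leftarrow{\sim}p(s(X));\qquad p(s(X))\leftarrow{\sim}q(s(X)),\ {\sim}p(0).$$
Its dependency graph is strongly connected, so the stratification is well-founded. Every cycle has the form $p(0),q(0),\dots,p(n),p(0)$ and has $2n+1$ negative arcs. Yet the set of all $p$-atoms and the set of all $q$-atoms are both stable models.

For Datalog$^\neg$ programs, the next bound proves Conjecture 4.3 of Trinh et al. (2025), who established the tight case. The proof adapts the fixed point argument of Aracena (2008).

**Theorem 4.4.** Let $P$ be a Datalog$^\neg$ program. Let $U$ be a set of atoms that meets every even cycle of $\mathsf{adg}(P)$ having a negative arc. Then $P$ has at most $2^{|U|}$ regular models.

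*Proof.* Let $I\ne J$ be regular models. Put $D=I_-\setminus J_+$ and $D'=J_-\setminus I_+$.

Suppose that both sets are empty. Then $X=I_-\cup J_-$ and $Z=I_+\cap J_+$ satisfy $X\subseteq Z$, $X\subseteq\Gamma(Z)$ and $\Gamma(X)\subseteq Z$. The map $(X,Z)\mapsto(\Gamma(Z),\Gamma(X))$ preserves these inclusions. Iterating it gives a stable partial model extending both $I$ and $J$, which is impossible.

For $a\in D$, choose a rule $r$ that first derives $a$ in $\Gamma(I_+)$. Since $a\notin\Gamma(J_-)$, either $\mathsf b^+(r)$ contains an atom outside $J_+$, or $\mathsf b^-(r)$ contains an atom of $J_-$. So $a$ has a positive arc to an atom of $D$ derived earlier, or a negative arc into $D'$. The symmetric statement holds for $D'$.

Following these arcs produces a cycle in $D\cup D'$. It has a negative arc, because positive arcs decrease the derivation stage. It is even, because exactly the negative arcs change sides. Hence some atom of $U$ is true in one of $I,J$ and false in the other.

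Complete each regular model on $U$ by making its undefined atoms false. Distinct regular models then give distinct subsets of $U$. ∎

## 5 Conclusion

For thin programs, weak order-consistency is the exact condition on the dependency graph that guarantees stable models and their coincidence with regular models. On Datalog$^\neg$ programs it reduces to the absence of odd cycles, and on infinite programs it adds a single obstruction, the pattern of Fages's program. Among minor-closed classes of incidence graphs, the criterion fails precisely when the infinite grid is admitted. Theorem 4.1 locates every further obstruction at a crowded end, but does not determine which crowded ends cause inconsistency.
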